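# The Error of Accumulative Sub-Sampling on Every Input, with Applications to Statistical Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulative sub-sampling draws $md$ rows of a matrix and adds them, with random signs, into $d$ rows. It is meant to combine the accuracy of a large sub-sample with the small dimension of a Gaussian sketch when good sampling probabilities are unavailable. Its known guarantees are worst-case upper bounds with logarithmic factors. We determine the spectral error of the sketched Gram matrix up to absolute constants, for every matrix, every sampling distribution, and all $m\ge2$ and $d\ge1$. The error is the sum of three terms: the error of plain sub-sampling with $md$ rows, the error of a Gaussian sketch with $d$ rows, and a scalar maximum load. In expectation, the load can exceed the other two terms by a factor of order $\log d/\log\log d$, and by no more. Discarding overloaded rows removes it. The trimmed sketch is then, on every input, as accurate up to a constant as compressing the sub-sample by a dense Gaussian matrix, which costs $d$ times more. The proofs rest on a logarithm-free bound for sums of rank-one matrices with independent factors. We derive consequences for randomized SVD, Nyström approximation and kernel ridge regression.

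## 1 Introduction

Many statistical procedures spend most of their time on a large design or kernel matrix. Random projection replaces such a matrix $A\in\mathbb R^{n\times p}$ by a sketch $\Pi A$ with $d\ll n$ rows. Later computation is then governed by $d$, and accuracy by the error $\|A^\top\Pi^\top\Pi A-A^\top A\|$.

The two classical choices of $\Pi$ have opposite weaknesses. A Gaussian matrix needs few rows, but it is expensive to apply. Importance sampling is cheap to apply, but it needs many rows when the probabilities $p_j$ are poorly chosen. Chen and Yang (2021) proposed *accumulative sub-sampling*, a normalized sum of $m$ independent, randomly signed sub-sampling matrices. It equals sub-sampling at $m=1$ and tends to a Gaussian sketch as $m\to\infty$.

Their guarantee has two thresholds. Let $s$ be the stable rank of $A$, and suppose that each $p_j$ is at least $\beta$ times the probability proportional to the squared norm of row $j$. They prove that the relative error is at most $\varepsilon$ with probability $1-\rho$ if
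$$
d\gtrsim\frac s\varepsilon\log\frac n\rho\,\max\Big\{\frac1\varepsilon,\log\frac n\rho\Big\},\qquad
md\gtrsim\frac s{\beta\varepsilon}\log\frac n\rho\,\max\Big\{\frac1\varepsilon,\log^2\frac n\rho\Big\}.\tag{1}
$$

The principle behind (1) is that accumulation should retain the accuracy of all $md$ sub-samples, until it reaches the limit that a Gaussian sketch with $d$ rows would also face. No bound in terms of $(s,\beta)$ can establish this principle, even with the best logarithms, because inputs with the same $(s,\beta)$ can have very different sub-sampling errors. We ask whether the principle holds for each input separately, and we answer this up to absolute constants.

**Contribution 1: The order of the error for every matrix and every sampling scheme.** For all $m\ge2$ we prove
$$
\text{error of accumulation}\ \asymp\ \text{error of sampling } md \text{ rows}\ +\ \text{error of } d \text{ Gaussian rows}\ +\ \text{maximum load}.
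$$
The load of a row of $\Pi A$ is the sum of the squared norms of the sub-samples added into it. The statement has no logarithms and no assumptions on coherence, moments or sampling quality. When the first term dominates, as it can under poor probabilities, its constant tends to one. When probabilities are proportional to squared row norms, the load is absorbed by the Gaussian term. In general the load is needed, so the principle above is false, and we find the largest factor by which it fails in expectation.

**Contribution 2: A modification for which the principle always holds, and its statistical consequences.** We show that deleting overloaded rows eliminates the third term. The resulting sketch takes $O(mdp)$ time to form. On every input it is as accurate, up to a constant, as the dense Gaussian compression of the same number of sub-samples, which takes $O(md^2p)$ time. For randomized SVD and kernel ridge regression, deletion is needed only in the proof. In these tasks the original method succeeds with $d$ a constant multiple of the statistical dimension, whenever plain sub-sampling with $md$ rows approximates the regularized Gram matrix.

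### 1.1 Related work

The accumulation construction also appears for Fourier matrices in Nelson, Price and Wootters (2014), and with leverage score probabilities in Dereziński et al. (2021). Cohen, Nelson and Woodruff (2016) established stable rank bounds for matrix products and analyzed compositions of sketches. Sparse embeddings of optimal dimension were obtained by Chenakkod et al. (2024) and Chenakkod, Dereziński and Dong (2024); see also Tikhomirov (2026). Heidary (2026) proved the Nelson–Nguyen conjecture on their sparsity. These results give uniform guarantees over classes of inputs. They do not compare a sketch with sub-sampling on a given input.

Brailovskaya and van Handel (2024) and Tropp (2026) compare an independent sum with a Gaussian model. Their error terms include the largest summand norm times a logarithm of the dimension. In our problem one summand can be as large as the whole error, so that logarithm cannot be afforded.

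The closest results in spirit are the logarithm-free estimates of Seginer (2000) for matrices with i.i.d. entries and of Koltchinskii and Lounici (2017) for Gaussian sample covariances. Tikhomirov (2018) and Abdalla and Zhivotovskiy (2022) give logarithm-free upper bounds under moment equivalence assumptions, which sampled rows of a general matrix do not satisfy. Section 3.2 describes the techniques we borrow.

### 1.2 Paper outline

Section 2 fixes notation. Section 3 introduces loads and trimming and outlines the argument. Section 4 states the main results, and Section 5 applies them. The appendices contain the proofs.

## 2 Background and Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A_{(j)}$ for row $j$ of $A$, viewed as a column. For a random scalar, vector or matrix, $\|\xi\|_{L^q}=(\mathbb E\|\xi\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may vary between occurrences. The notation $\asymp$ hides only such constants. Logarithms are natural.

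**Accumulative sub-sampling matrix.** Fix $A\ne0$ and probabilities $\{p_j\}_{j=1}^n$ with $p_j>0$ whenever $A_{(j)}\neq0$.

**Definition 2.1** (Chen and Yang, 2021). For $i\in[d]$ and $k\in[m]$, independently draw indices $j_{ik}$ from $\{p_j\}$ and uniform signs $\epsilon_{ik}$. The accumulative sub-sampling matrix $\Pi\in\mathbb R^{d\times n}$ has rows $\Pi_{(i)}=\sum_k\epsilon_{ik}e_{j_{ik}}/\sqrt{md\,p_{j_{ik}}}$.

Thus row $i$ of $\Pi A$ is
$$
y_i=\sum_{k=1}^m z_{ik},\qquad z_{ik}=\frac{\epsilon_{ik}A_{(j_{ik})}}{\sqrt{md\,p_{j_{ik}}}}.
$$
The *sub-samples* $z_{ik}$ are i.i.d. and symmetric, with $\mathbb E z_{ik}z_{ik}^\top=\Sigma/(md)$, where $\Sigma=A^\top A$.

**Error measure.** Let $s=\|A\|_F^2/\|A\|^2$ be the stable rank. Throughout, we fix
$$
1\le q\le\log(es)
$$
and study
$$
\mathcal E=\|A^\top\Pi^\top\Pi A-\Sigma\|_{L^q}.
$$
For $q=1$ this is the expected error. By Markov's inequality, the error exceeds $e\mathcal E$ with probability at most $e^{-q}$.

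**The two extreme cases.** The error of plain sub-sampling with $md$ rows and the same probabilities is
$$
\mathcal S=\Big\|\sum_{i,k}z_{ik}z_{ik}^\top-\Sigma\Big\|_{L^q}.
$$
For a sketch with $d$ rows and i.i.d. $N(0,1/d)$ entries, the $L^q$ error in our range of $q$ lies between absolute multiples of
$$
\mathcal G=\|A\|^2\Big(\sqrt{s/d}+s/d\Big),
$$
by the expectation and concentration bounds of Koltchinskii and Lounici (2017).

## 3 Loads and Trimmed Accumulation

### 3.1 The load of an accumulated row

Define the *load* of row $i$ and the *maximum load* by
$$
\ell_i=\sum_{k=1}^m\|z_{ik}\|^2,\qquad \mathcal L=\big\|\max_{i\le d}\ell_i\big\|_{L^q}.
$$
This is a weighted balls-into-bins quantity, and it depends on $A$ only through the row norms. It can be large even if every sub-sample is moderate, since several moderate ones may land in the same row. The following rule deletes such rows.

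**Definition 3.1** (Trimmed accumulation). For $T\in(0,\infty]$, the matrix $\Pi_T$ is obtained from $\Pi$ by setting row $i$ to zero whenever $\ell_i-\max_k\|z_{ik}\|^2>T$. We write $\mathcal E_T=\|A^\top\Pi_T^\top\Pi_TA-\Sigma\|_{L^q}$.

The rule resembles the removal of high-degree vertices from a sparse random graph (Feige and Ofek, 2005). Because the largest sub-sample is not counted, a single heavy sub-sample never causes a deletion.

### 3.2 Overview of the proof

The error matrix is the sub-sampling error plus the cross terms $z_{ik}z_{il}^\top$, $k\neq l$. Splitting each row at random reduces the cross terms to a sum $\sum_iu_iv_i^\top$ in which $u_i$ and $v_i$ are independent.

We bound this sum by its *observed* quadratic variation plus a non-backtracking quantity. The approach follows Benaych-Georges, Bordenave and Knowles (2020), who treat independent entries. It uses a matrix-valued Ihara–Bass argument of the kind found in Bordenave and Collins (2019). Our vectors have no independent coordinates. We show instead that each term in the moment expansion is at most what it would be for random coordinate vectors in dimension $s$. This step is related to the graph sum bounds of Mingo and Speicher (2012). Non-backtracking walks are then few enough that no logarithm appears.

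Independence of $u_i$ and $v_i$ is used a second time to bound the quadratic variation in terms of the unknown error itself. The result is an inequality that can be solved for the error.

### 3.3 Comparison with compositional sketching

Chen and Yang write their sketch as $\Pi_1\Pi_2$, where $\Pi_2$ samples $md$ rows and $\Pi_1$ sums them in blocks. They note that $\Pi_1$ alone is not an accurate sketch. As a more expensive baseline, they replace $\Pi_1$ by a dense matrix. We denote by $\mathcal E_{\rm dense}$ the $L^q$ error of this baseline when $\Pi_1$ has i.i.d. $N(0,1/d)$ entries. Theorem 4.3 shows that its extra cost never buys more than a constant factor over trimmed accumulation.

## 4 Theoretical Results

The first theorem identifies the error. It is proved in Appendix C.

**Theorem 4.1.** For every $A$, every $\{p_j\}$, and all $m\ge2$, $d\ge1$ and $1\le q\le\log(es)$,
$$
c\,(\mathcal S+\mathcal G+\mathcal L)\ \le\ \mathcal E\ \le\ C\,(\mathcal S+\mathcal G+\mathcal L).
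$$
Moreover, for every $\eta\in(0,1]$,
$$
\mathcal S\ \le\ \mathcal E\ \le\ (1+\eta)\,\mathcal S+\frac C\eta\,(\mathcal G+\mathcal L).\tag{2}
$$

By (2), $\mathcal E/\mathcal S\to1$ whenever $\mathcal G+\mathcal L=o(\mathcal S)$. In that regime, compressing $md$ rows to $d$ rows costs nothing to first order. If $p_j\propto\|A_{(j)}\|^2$, every load equals $\|A\|_F^2/d$, and so $\mathcal E\asymp\mathcal S+\mathcal G$. For other probabilities the load can dominate.

**Proposition 4.2.** Let $q=1$ and $d\ge16$. The supremum of $\mathcal E/(\mathcal S+\mathcal G)$ over all matrices, all probabilities and all $m\geq 2$ is of order $\log d/\log\log d$. This order is attained with uniform sampling.

Trimming removes this loss. Appendix D proves Proposition 4.2 and the next theorem.

**Theorem 4.3.** Under the conditions of Theorem 4.1, for every $T\in(0,\infty)$,
$$
\mathcal E_T\le C\Big(\mathcal S+\mathcal G+T+\frac{\|A\|^2\|A\|_F^2}{dT}\Big).
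$$
In particular, for $T=\|A\|\|A\|_F/\sqrt d$,
$$
\mathcal E_T\le C(\mathcal S+\mathcal G)\le C'\,\mathcal E_{\rm dense},
$$
where $C'$ is also an absolute constant.

The threshold therefore needs to be known only up to a constant factor. Both theorems rest on the following inequality, proved in Appendix B.

**Theorem 4.4.** Let $(u_i)_{i\le d}$ and $(v_i)_{i\le d}$ be two independent sequences, each consisting of i.i.d. symmetric random vectors. Let $R,\alpha>0$ and $s\ge1$. Suppose that both $x=u_1$ and $x=v_1$ satisfy
$$
\|x\|^2\le R,\qquad\|\mathbb Exx^\top\|\le\alpha,\qquad\mathbb E\|x\|^2\le\alpha s.
$$
Define the random variable $Q\geq0$ by
$$
Q^2=\max\Big\{\Big\|\sum_i\|v_i\|^2u_iu_i^\top\Big\|,\ \Big\|\sum_i\|u_i\|^2v_iv_i^\top\Big\|\Big\}.
$$
Then, for $1\le q\le\log(es)$,
$$
\Big\|\Big(\Big\|\sum_iu_iv_i^\top\Big\|-3Q\Big)_+\Big\|_{L^q}\le C\big(R+\alpha\sqrt{ds}\big).
$$

**Consequences for the two thresholds.** Any bound for plain sub-sampling now transfers to accumulation. Here are two examples, proved in Appendix E.

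**Corollary 4.5.** Let $m\ge2$, $\varepsilon\in(0,1]$ and $p_j\ge\beta\|A_{(j)}\|^2/\|A\|_F^2$.

(a) If $d\ge Cs/\varepsilon^2$ and $md\ge Cs\log(es)/(\beta\varepsilon^2)$, then the error of $\Pi$ is at most $\varepsilon\|A\|^2$ with probability at least $1-1/(es)$.

(b) Suppose also that $\|\langle z_{11},w\rangle\|_{L^8}\le\kappa\|\langle z_{11},w\rangle\|_{L^2}$ for all $w$. There is a constant $C_\kappa$ such that $d\ge C_\kappa s/\varepsilon^2$ and $md\ge C_\kappa s/(\beta\varepsilon)$ give expected error at most $\varepsilon\|A\|^2$ for $\Pi_T$, with $T=\|A\|\|A\|_F/\sqrt d$.

Part (a) improves both thresholds in (1) at this confidence level. In part (b) neither threshold contains a logarithm.

**Remark 4.6** (Scope). The proofs of Theorems 4.1 and 4.3 use only that the $z_{ik}$ are i.i.d. and symmetric with finite $2q$-th moments. They therefore cover accumulations of any unbiased sketch with such rows. For a product $A^\top B$, applying them to $[A/\|A\|,\ B/\|B\|]$ gives upper bounds. We do not claim a matching lower bound for the block $A^\top B$ alone.

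## 5 Applications to Statistical Computation

Let $B\in\mathbb R^{n\times p}$ be nonzero and let $\lambda>0$. Put
$$
\Psi=B(B^\top B+\lambda I)^{-1/2},\qquad d_{\rm stat}=\|\Psi\|_F^2.
$$
In this section $s$, $q$ and $\mathcal S$ refer to $A=\Psi$. The matrix $\Pi$ is the original, untrimmed sketch, so the algorithm never computes $\Psi$.

### 5.1 Randomized SVD

**Theorem 5.1.** There is an absolute constant $c_0>0$ with the following property. Suppose that $m\geq2$, $\mathcal S\le c_0$ and $d\ge d_{\rm stat}/c_0^2$. Let $P$ be the orthogonal projector onto the row space of $\Pi B$. With probability at least $1-e^{-q}$,
$$
\|B-BP\|^2\le\lambda,\qquad\|B-(BP)_k\|^2\le\sigma_{k+1}(B)^2+\lambda\quad\text{for all }k,
$$
where $(\cdot)_k$ denotes the rank-$k$ truncated SVD.

Take $\lambda=\varepsilon\sigma_{k+1}(B)^2$, and let $\bar s$ be the stable rank of $B-B_k$. Then $d_{\rm stat}\le k+\bar s/\varepsilon$. A projection dimension of order $k+\bar s/\varepsilon$ therefore gives squared error within a factor $1+\varepsilon$ of the optimum. The probabilities enter only through the condition on plain sub-sampling.

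### 5.2 Kernel ridge regression

Let $K$ be a kernel matrix, take $B=K^{1/2}$, and let $\widetilde K=K\Pi^\top(\Pi K\Pi^\top)^\dagger\Pi K$. Consider responses $Y=f+\omega$, where $\omega$ is independent of $\Pi$ and has mean zero and covariance proportional to $I$.

**Corollary 5.2.** On the event in Theorem 5.1, $\widetilde K\preceq K\preceq\widetilde K+\lambda I$, and
$$
\mathbb E_\omega\|\widetilde K(\widetilde K+\lambda I)^{-1}Y-f\|^2\le4\,\mathbb E_\omega\|K(K+\lambda I)^{-1}Y-f\|^2.
$$

Both results are proved in Appendix E.

**Complexity analysis.** Suppose plain sub-sampling needs $N\ge d$ columns to reach $\mathcal S\le c_0$. The plain Nyström method then takes $O(nN^2)$ operations. Accumulation with $d=O(1+d_{\rm stat})$ and $md=O(N)$ takes $O(nN+nd^2)$ operations, counting a kernel evaluation as one.

## 6 Conclusion

The error of accumulative sub-sampling is determined, up to absolute constants, by its two extreme cases and a scalar load. After trimming, the two extreme cases suffice to bound it. Two questions remain open here: the exact order of the moments beyond $q=\log(es)$, and the exact order for a single product $A^\top B$ with $A\ne B$.

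## References

- P. Abdalla and N. Zhivotovskiy (2022). Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails. arXiv:2205.08494.
- F. Benaych-Georges, C. Bordenave and A. Knowles (2020). Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*
- C. Bordenave and B. Collins (2019). Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. of Math.*
- T. Brailovskaya and R. van Handel (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.*
- Y. Chen and Y. Yang (2021). Accumulation of sub-sampling matrices with applications to statistical computation. arXiv:2103.04031.
- S. Chenakkod, M. Dereziński and X. Dong (2024). Optimal oblivious subspace embeddings with near-optimal sparsity. arXiv:2411.08773.
- S. Chenakkod, M. Dereziński, X. Dong and M. Rudelson (2024). Optimal embedding dimension for sparse subspace embeddings. *STOC*.
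- M. B. Cohen, J. Nelson and D. P. Woodruff (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.
- M. Dereziński, Z. Liao, E. Dobriban and M. W. Mahoney (2021). Sparse sketches with small inversion bias. *COLT*.
- U. Feige and E. Ofek (2005). Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*.
- D. Heidary (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
- V. Koltchinskii and K. Lounici (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli*.
- M. Ledoux and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.
- J. A. Mingo and R. Speicher (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.*
- C. Musco and C. Musco (2017). Recursive sampling for the Nyström method. *NeurIPS*.
- J. Nelson, E. Price and M. Wootters (2014). New constructions of RIP matrices with fast multiplication and fewer rows. *SODA*.
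- Y. Seginer (2000). The expected norm of random matrices. *Combin. Probab. Comput.*
- K. Tikhomirov (2018). Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*
- K. Tikhomirov (2026). Level-set entropy and sparse randomized embeddings. arXiv:2607.23017.
- J. A. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*
- J. A. Tropp (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

## Appendix A. Useful facts

Below, $(\epsilon_i)$ are fresh independent uniform signs. The following facts hold for all $q\ge1$ (see Ledoux and Talagrand, 1991, Chapters 4 and 6).

**Symmetrization.** Let $\xi_i$ be independent centered random matrices. Every sub-sum has $L^q$ norm at most $\|\sum\xi_i\|_{L^q}$. The norms $\|\sum\xi_i\|_{L^q}$ and $\|\sum\epsilon_i\xi_i\|_{L^q}$ are within a factor $2$ of each other. Since $\max_i\|\xi_i\|\le\mathbb E_\epsilon\|\sum\epsilon_i\xi_i\|$, it follows that
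$$
\big\|\max_i\|\xi_i\|\big\|_{L^q}\le2\Big\|\sum_i\xi_i\Big\|_{L^q}.\tag{3}
$$

**Contraction.** For fixed matrices $M_i$ and scalars $|a_i|\le1$, we have $\|\sum\epsilon_ia_iM_i\|_{L^q}\le\|\sum\epsilon_iM_i\|_{L^q}$.

We also need two standard scalar estimates.

**Lemma A.1.** Let $\zeta_i\ge0$ be finitely many independent variables, and let $r\ge1$.

(i) If $\zeta_i\le R$ for all $i$, then $\|\sum\zeta_i\|_{L^r}\le e\sum\mathbb E\zeta_i+rR$.

(ii) Suppose $\mathbb P(\max\zeta_i>R)\le2^{-r}$, and let $\xi_i=\zeta_i\mathbf 1\{\zeta_i>R\}$. Then
$$
\sum\mathbb P(\zeta_i>R)\le2\,\mathbb P(\max\zeta_i>R),\qquad\sum\mathbb E\xi_i^r\le2\,\mathbb E\max\zeta_i^r,\qquad\Big\|\sum\xi_i\Big\|_{L^r}\le C\|\max\zeta_i\|_{L^r}.
$$

*Proof.* (i) Put $Z=\sum\zeta_i$. Independence gives
$$
\mathbb EZ^r=\sum\mathbb E\zeta_iZ^{r-1}\le\mathbb EZ\cdot\mathbb E(Z+R)^{r-1}\le\mathbb EZ\,(\|Z\|_{L^r}+R)^{r-1}.
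$$
If $\|Z\|_{L^r}\ge rR$, this yields $\|Z\|_{L^r}\le e\,\mathbb EZ$.

(ii) For each $i$, all the other $\xi_j$ vanish with probability at least $1/2$, independently of $\xi_i$. Summing over the disjoint events that only $\xi_i$ is nonzero gives the first two claims. Let $N$ count the nonzero $\xi_i$. Then $\mathbb E(1+N)^r\le\mathbb E2^{rN}\le\exp(2^r\mathbb EN)\le e^2$. Hence
$$
\mathbb E\Big(\sum\xi_i\Big)^r\le\sum\mathbb EN^{r-1}\xi_i^r\le\mathbb E(1+N)^r\sum\mathbb E\xi_i^r\le2e^2\,\mathbb E\max\zeta_i^r.\qquad\square
$$

## Appendix B. Proof of Theorem 4.4

### B.1 Reduction to non-backtracking words

**Lemma B.1.** Let $X_1,\dots,X_d$ be symmetric matrices, let $Q=\|\sum X_i^2\|^{1/2}$, and let $r\ge1$ be an integer. Let $W_j$ be the sum of $X_{i_1}\cdots X_{i_r}$ over all words with $i_r=j$ and $i_t\ne i_{t+1}$ for every $t<r$. Put
$$
\Delta=\Big\|\sum_jW_j\Big\|_F+\Big(\sum_j\|W_j\|_F^2\Big)^{1/2}.
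$$
Then $\lambda_{\max}(\sum X_i)\le\Delta^{1/r}+3Q$.

*Proof.* Let $\lambda>\lambda_0:=\max\{\Delta^{1/r},2Q\}$. Since $\|X_i\|\le Q<\lambda/2$, the symmetric matrix
$$
H(\lambda)=I-\sum_iX_i(\lambda I+X_i)^{-1}
$$
is well defined.

Suppose $H(\lambda)w=0$ for a unit vector $w$, and set $w_i=(\lambda I+X_i)^{-1}w$. Then
$$
w=\sum_jX_jw_j,\qquad\lambda w_i=w-X_iw_i=\sum_{j\ne i}X_jw_j.
$$
Substituting repeatedly gives $\lambda^{r-1}w=\sum_jW_jw_j$, and therefore
$$
\lambda^rw=\sum_jW_jw-\sum_jW_jX_jw_j.
$$
Also $\sum_j\|X_jw_j\|^2\le4\lambda^{-2}\sum_j\|X_jw\|^2\le1$. Cauchy–Schwarz now gives $\lambda^r\le\Delta$, a contradiction.

So $H(\lambda)$ is nonsingular on $(\lambda_0,\infty)$. It is continuous and tends to $I$ as $\lambda\to\infty$, hence it is positive definite on this interval. For $|x|\le\lambda/2$ we have $x/(\lambda+x)\ge x/\lambda-2x^2/\lambda^2$. Thus
$$
\lambda_{\max}\Big(\sum X_i\Big)\le\lambda+2Q^2/\lambda\le\lambda+Q.
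$$
Let $\lambda$ decrease to $\lambda_0$. $\square$

### B.2 Products along a closed tour

**Lemma B.2.** Let $u_1,u_2,\dots$ be i.i.d., with $\|u_1\|\le1$ and $\|\mathbb Eu_1u_1^\top\|\le\alpha$. Put $P_j=u_ju_j^\top$. If the word $j_1,\dots,j_L$ contains $a$ distinct indices, then
$$
|\mathbb E\operatorname{tr}(P_{j_1}\cdots P_{j_L})|\le\alpha^{a-1}\,\mathbb E\|u_1\|^2.
$$

*Proof.* Condition on $u_{j_1}=x_0$. The trace equals $\langle x_0,P_{j_2}\cdots P_{j_L}x_0\rangle$. Apply the factors to $x_0$ from right to left. For each $j\ne j_1$, integrate out $u_j$ immediately after the last application of $P_j$. This does not change the expectation, because the remaining factors do not involve $u_j$.

An application of $P_j$ to the current random vector $x$ has two stages. The first forms $h=\langle u_j,x\rangle$. The second forms $hu_j$, or $\mathbb E_{u_j}[hu_j]$ if $u_j$ is integrated out. Neither stage increases the $L^2$ norm.

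Now let $j\ne j_1$. At the first application of $P_j$, the vector $x$ is independent of $u_j$, so $\mathbb Eh^2\le\alpha\,\mathbb E\|x\|^2$. At the last application, Cauchy–Schwarz gives $\|\mathbb E_{u_j}[hu_j]\|^2\le\alpha\,\mathbb E_{u_j}h^2$. These gains occur in different stages, even if $j$ appears only once.

Each of the $a-1$ indices therefore contributes a factor $\alpha$ to the $L^2$ norm. The final vector is nonrandom given $x_0$ and has norm at most $\alpha^{a-1}\|x_0\|$. Take its inner product with $x_0$ and average. $\square$

### B.3 Counting the words

By scaling, assume $R=1$. Put $r=\lceil\log s\rceil+5$, so that $r\geq q$. The hypotheses remain true when $s$ is increased. We may thus replace $s$ by $e^r$, which changes it by a bounded factor. Write $\sigma=\alpha\sqrt{ds}$.

Apply Lemma B.1 to
$$
X_i=\begin{pmatrix}0&u_iv_i^\top\\ v_iu_i^\top&0\end{pmatrix}.
$$
Here $\lambda_{\max}(\sum X_i)=\|\sum u_iv_i^\top\|$, and the two definitions of $Q$ agree. It suffices to prove
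$$
\mathbb E\Delta^2\le(C\max\{1,\sigma\})^{2r}.\tag{4}
$$

Expanding the Frobenius norms gives
$$
\mathbb E\Delta^2\le4\sum|\mathbb E\operatorname{tr}(X_{i_1}\cdots X_{i_{2r}})|,
$$
where the sum is over words with $i_t\ne i_{t+1}$ for all $t\in[2r-1]\setminus\{r\}$. Each trace is the sum of
$$
\langle v_{i_1},v_{i_2}\rangle\langle u_{i_2},u_{i_3}\rangle\cdots\langle v_{i_{2r-1}},v_{i_{2r}}\rangle\langle u_{i_{2r}},u_{i_1}\rangle\tag{5}
$$
and the same product with $u$ and $v$ exchanged. The two products are handled identically. By symmetry of the vectors, (5) has mean zero unless every index occurs an even number of times. Consider such a word, and let $a\le r$ be its number of distinct indices.

*The weight of a word.* Form two multigraphs on these $a$ indices, with loops allowed. The graph $\Gamma_u$ has one edge for each inner product of $u$'s in (5), and $\Gamma_v$ has one for each inner product of $v$'s. In both graphs the degree of an index equals its number of occurrences, which is even. Every component therefore has an Euler tour, and its product of inner products is a trace as in Lemma B.2.

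A component with $a'$ indices contributes at most $s\alpha^{a'}$ in absolute value. Distinct components are independent. If the two graphs have $b$ components in total, the mean of (5) is at most $s^b\alpha^{2a}$ in absolute value.

*The number of words.* Build a bipartite multigraph whose vertices are these $b$ components and whose edges are the $a$ indices. Each index joins its component in $\Gamma_u$ to its component in $\Gamma_v$. Starting from the $\Gamma_u$-component of $i_1$, the word is a closed walk that uses every edge. The graph is thus connected, and $g=a-b+1\ge0$.

Consecutive edges of the walk differ, except possibly at its start and midpoint. So at most two vertices have degree one. Since $\sum_x(\deg x-2)=2g-2$, every degree is at most $2g+2$.

The pattern of equalities in the word is determined by recording which of the following happens at each step:

1. The walk takes a previously used edge at its current vertex. Ordering these edges by first use, there are at most $2g+2$ options.
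2. It takes a new edge to a new vertex.
3. It takes a new edge to a visited vertex, which is then named.

The third case occurs exactly $a-(b-1)=g$ times, with at most $2r$ possible vertices each time. There are thus at most $(2g+4)^{2r}(2r)^g$ patterns with a given $g$.

Each pattern corresponds to at most $d^a$ words. Its total contribution is at most
$$
d^a\alpha^{2a}s^b=\sigma^{2a}s^{1-g}\le\max\{1,\sigma\}^{2r}s^{1-g}.
$$
Using $s=e^r$, and $2r\le e^{r/2}$ for $r\ge5$, we obtain
$$
\mathbb E\Delta^2\le8e^r\max\{1,\sigma\}^{2r}\sum_{g\ge0}\big[(2g+4)^2e^{-g/2}\big]^r.
$$
The last sum is at most $\big(\sum_g(2g+4)^2e^{-g/2}\big)^r\le C^r$. This proves (4). $\square$

## Appendix C. Proof of Theorem 4.1

In Appendices C and D we normalize $\|A\|=1$. Then $\operatorname{tr}\Sigma=s$, $\mathcal G=\sqrt{s/d}+s/d$ and $q\le s$. We allow any $T\in(0,\infty]$, so that the estimates also apply to trimming.

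For $I\subseteq[m]$, put
$$
y_i^I=\sum_{k\in I}z_{ik},\qquad D_i^I=\sum_{k\in I}z_{ik}z_{ik}^\top,\qquad O_i^I=y_i^I(y_i^I)^\top-D_i^I,\qquad\ell_i^I=\operatorname{tr}D_i^I.
$$
Let $\chi_i^I$ be the indicator of $\ell_i^I-\max_{k\in I}\|z_{ik}\|^2\le T$, with $\chi_i^\emptyset=1$. We omit the superscript when $I=[m]$. These indicators do not depend on the signs, and $\chi_i^I\le\chi_i^J$ whenever $J\subseteq I$.

Finally, set
$$
\mathcal M=\big\|\max_{i,k}\|z_{ik}\|^2\big\|_{L^q},\qquad h=\mathcal G+\mathcal M+\min\{T,\mathcal L\}.
$$
By the definition of the load and by (3),
$$
\mathcal M\le\mathcal L,\qquad\mathcal M\le2\mathcal S+1/(md).\tag{6}
$$

### C.1 Row norms are controlled by loads

**Lemma C.1.** For every $I\subseteq[m]$, $\ \big\|\max_i\chi_i^I\|y_i^I\|^2\big\|_{L^q}\le Ch$.

*Proof.* We use a stopping argument of Hoffmann-Jørgensen type. Let $t=8(\mathcal M+\mathcal G)+\min\{T,8\mathcal L\}$, and call a sub-sample *large* if its squared norm exceeds $t$. A large sub-sample exists with probability at most $8^{-q}$. By Lemma A.1(ii) with $r=2q$, the sum of the norms of all large sub-samples has $L^{2q}$ norm at most $C\sqrt{\mathcal M}$. We may therefore replace them by zero, keeping the original indicators $\chi_i^I$.

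Scan the sub-samples of row $i$ with $k\in I$ in order, and cut them into consecutive runs. Close a run as soon as one of the following occurs:

(a) its load exceeds $2t$;

(b) the squared norm of its sum exceeds its load by more than $t$.

The sum of any run, closed or not, has norm at most $\sqrt{3t}+\sqrt t\le3\sqrt t$. If row $i$ has $N_i$ closed runs, its sum has norm at most $3(N_i+1)\sqrt t$.

Within a run, the difference in (b) is the martingale $2\sum_{k<l}\langle z_{ik},z_{il}\rangle$. Its second moment is at most $2m^2\cdot s/(md)^2$. By Doob's inequality, conditionally on the earlier runs, a run is closed through (b) with probability at most
$$
\frac{2s}{d^2t^2}\le\frac1{32\max\{d,s\}}.
$$

For (a) there are two cases. If $T\le8\mathcal L$, then on the event $\chi_i^I=1$ the remaining load of the row is at most $T+t\le2t$, so (a) never occurs. If $T>8\mathcal L$, the conditional probability of (a) is at most $\mathbb P(\ell_1>8\mathcal L)\le2\cdot8^{-q}/d$, by Lemma A.1(ii).

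Since $e^q\le es$, the two probability bounds add up to at most $1/\max\{d,e^q\}$. In both cases, for every integer $N\geq1$,
$$
\mathbb P\big(\max_i\chi_i^IN_i\ge N\big)\le d\max\{d,e^q\}^{-N}\le e^{-q(N-1)}.
$$
Hence $\|\max_i\chi_i^IN_i\|_{L^{2q}}\le C$. As $t\le8h$, the lemma follows. $\square$

### C.2 The cross terms

**Lemma C.2.** Let $F=\max_{I\subseteq[m]}\|\sum_i\chi_i^IO_i^I\|_{L^q}$. Then $F\le C(h+\sqrt{h\mathcal S})$.

*Proof.* Fix $I$. For a uniformly random subset $J\subseteq I$,
$$
O_i^I=4\,\mathbb E_J\big[y_i^J(y_i^{I\setminus J})^\top\big].
$$
Fix $J$, and put $u_i=\chi_i^Jy_i^J$ and $v_i=\chi_i^{I\setminus J}y_i^{I\setminus J}$. Monotonicity of the indicators gives $\chi_i^Iy_i^J(y_i^{I\setminus J})^\top=\chi_i^Iu_iv_i^\top$.

Flipping the signs of all $z_{ik}$ with $k\in J$, for one row $i$, preserves the joint law and all indicators. Contraction therefore yields
$$
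\Big\|\sum_i\chi_i^Iu_iv_i^\top\Big\|_{L^q}\le\Big\|\sum_iu_iv_i^\top\Big\|_{L^q}.\tag{7}
$$
The sequences $(u_i)$ and $(v_i)$ are independent. Each is i.i.d. and symmetric, with second moment matrix at most $\Sigma/d$.

Let $\zeta_i=\max\{\|u_i\|^2,\|v_i\|^2\}$. By Lemma C.1 we can choose $R=Ch$ with $R\ge2\|\max\zeta_i\|_{L^q}$. Put $\bar u_i=u_i\mathbf 1\{\|u_i\|^2\le R\}$, and define $\bar v_i$ likewise. Replacing $u_i,v_i$ by $\bar u_i,\bar v_i$ changes $\sum u_iv_i^\top$ by at most $\sum\zeta_i\mathbf 1\{\zeta_i>R\}$ in norm. Lemma A.1(ii) and Theorem 4.4 with $\alpha=1/d$ give
$$
\Big\|\sum_iu_iv_i^\top\Big\|_{L^q}\le Ch+3\|Q\|_{L^q},\tag{8}
$$
where $Q$ is formed from $\bar u_i$ and $\bar v_i$.

To bound $Q$, let $w_i=\|\bar v_i\|^2\le R$. These weights are independent of the $u_i$. Conditional symmetrization, contraction and Lemma A.1(i) give
$$
\Big\|\sum_iw_i\bar u_i\bar u_i^\top\Big\|_{L^q}
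\le\frac1d\Big\|\sum_iw_i\Big\|_{L^q}+2R\Big\|\sum_i\epsilon_iu_iu_i^\top\Big\|_{L^q}
\le\frac{es+qR}d+2R\Big\|\sum_i\epsilon_iu_iu_i^\top\Big\|_{L^q}.
$$
Now $u_iu_i^\top=\chi_i^JO_i^J+\chi_i^JD_i^J$. The matrices $\chi_i^JO_i^J$ are independent and centered, so their signed sum has $L^q$ norm at most $2F$. For the other part, contraction and symmetrization give
$$
\Big\|\sum_i\epsilon_i\chi_i^JD_i^J\Big\|_{L^q}\le\Big\|\sum_i\epsilon_iD_i^J\Big\|_{L^q}\le2\mathcal S+\frac1d\Big\|\sum_i\epsilon_i\Big\|_{L^q}\le2\mathcal S+\sqrt{q/d}.
$$

The same bounds hold with $u$ and $v$ exchanged. Since $q\le s$, and both $s/d$ and $\sqrt{s/d}$ are at most $h$,
$$
\|Q\|_{L^q}^2\le\|Q^2\|_{L^q}\le Ch\,(h+F+\mathcal S).
$$
Combine this with (7) and (8), average over $J$, and maximize over $I$. We obtain
$$
F\le Ch+C\sqrt{hF}+C\sqrt{h\mathcal S}.
$$
The quantity $F$ is finite, so the middle term can be absorbed into the left side. $\square$

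### C.3 The upper bound

Take $T=\infty$. The error matrix is $(\sum D_i-\Sigma)+\sum O_i$, and $h\le\mathcal G+2\mathcal L$ by (6). Hence
$$
\mathcal E\le\mathcal S+C\big(h+\sqrt{h\mathcal S}\big)\le(1+\eta)\mathcal S+C\eta^{-1}(\mathcal G+\mathcal L).
$$

### C.4 The lower bound

Averaging over the signs gives $\mathcal E\ge\mathcal S$. For the remaining terms, let $w$ be a unit top eigenvector of $\Sigma$.

*Step 1: $\mathcal E\ge1/(7d)$.* Write $\sqrt d\,\langle y_1,w\rangle=a+b$, where $a$ collects the first $\lfloor m/2\rfloor$ summands. Put $\gamma=\mathbb E|(a+b)^2-1|$. By Jensen's inequality, $\mathcal E\ge\gamma/d$.

Since $a-b$ and $a+b$ have the same law, $4\,\mathbb E|a|\,\mathbb E|b|\le2\gamma$. Since $m\le3\lfloor m/2\rfloor$, we also have
$$
\mathbb E|b|\ge\mathbb E|a|\ge\tfrac13\mathbb E|a+b|\ge\tfrac13(1-\gamma).
$$
If $\gamma<1$, it follows that $\gamma\ge2(1-\gamma)^2/9$. In every case, $\gamma\ge1/7$.

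*Step 2: the load.* Let $H=\|\max_i\|y_i\|^2\|_{L^q}$. The load $\ell_i$ is the average of $\|y_i\|^2$ over the signs, and its mean is $s/d$. By Jensen's inequality, (3) and Step 1,
$$
s/d\le\mathcal L\le H\le2\mathcal E+1/d\le9\mathcal E.\tag{9}
$$

*Step 3: $\sqrt{s/d}\le C\mathcal E$.* It suffices to treat $q=1$. If $H>1/12$, then $\sqrt{s/d}\le\sqrt H\le\sqrt{12}\,H$, and (9) applies. So assume $H\le1/12$.

Choose disjoint sets $I,J\subseteq[m]$ of size $\lfloor m/2\rfloor$. Put $u_i=y_i^I\mathbf 1\{\|y_i^I\|^2\le2H\}$, and define $v_i$ from $J$ in the same way. Jensen's inequality gives $\mathbb E\max_i\|y_i^I\|^2\le H$. By Lemma A.1(ii) with $r=1$, we get $d\,\mathbb E\|y_1^I-u_1\|^2\le2H\le1/6$. Therefore
$$
d\,\mathbb E\|u_1\|^2\ge s/6,\qquad d\,\mathbb E\langle u_1,w\rangle^2\ge1/6.
$$

Let $\xi=\sum_i(u_iv_i^\top+v_iu_i^\top)w$. Its summands are independent, symmetric, and of norm at most $4H$. Since $u_1$ and $v_1$ are i.i.d.,
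$$
\nu:=\mathbb E\|\xi\|^2=2d\,\mathbb E\|u_1\|^2\,\mathbb E\langle u_1,w\rangle^2+2d\,\|(\mathbb Eu_1u_1^\top)w\|^2\ge\frac s{18d}.
$$
Expanding the fourth moment gives $\mathbb E\|\xi\|^4\le3\nu^2+16H^2\nu$. If $\sqrt\nu\ge4H$, Hölder's inequality gives $\mathbb E\|\xi\|\ge\sqrt\nu/2$. In either case,
$$
\sqrt\nu\le4H+2\,\mathbb E\|\xi\|.
$$

It remains to show that $\mathbb E\|\xi\|\le\mathcal E$. Contraction removes the truncation, so
$$
\mathbb E\|\xi\|\le\mathbb E\Big\|\sum_i\big(y_i^J(y_i^I)^\top+y_i^I(y_i^J)^\top\big)\Big\|.
$$
Multiply all sub-samples with $k\in I$ by one sign $\epsilon$, and all those with $k\in J$ by another sign $\epsilon'$. The resulting error matrix $E(\epsilon,\epsilon')$ has the original law. The matrix in the last display is the average of $\epsilon\epsilon'E(\epsilon,\epsilon')$ over the four choices of signs. Its expected norm is thus at most $\mathcal E$. Together with (9), this completes the proof. $\square$

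## Appendix D. Proofs of Theorem 4.3 and Proposition 4.2

### D.1 The trimmed sketch

The error matrix of $\Pi_T$ is
$$
\Big(\sum_iD_i-\Sigma\Big)+\sum_i\chi_iO_i-\sum_i(1-\chi_i)D_i.
$$
By Lemma C.2 and (6), the first two terms have $L^q$ norm at most $C(\mathcal S+\mathcal G+T)$.

For the third term, let $J$ be a uniformly random subset of $[m]$, and put $b_i^J=\mathbf 1\{\ell_i^{[m]\setminus J}>T/2\}$. If $\chi_i=0$, then $\ell_i^{[m]\setminus\{k\}}>T$ for every $k$. For each $k$, the event that $k\in J$ and $b_i^J=1$ then has probability at least $1/4$ over $J$. Hence
$$
0\preceq\sum_i(1-\chi_i)D_i\preceq4\,\mathbb E_J\sum_ib_i^JD_i^J.
$$
For fixed $J$, the indicators $b_i^J$ are independent of each other and of the matrices $D_i^J$. Markov's inequality gives $\sum_i\mathbb Eb_i^J\le2s/T$. Condition on the indicators, use the bound on sub-sums, and then apply Lemma A.1(i):
$$
\Big\|\sum_ib_i^JD_i^J\Big\|_{L^q}\le\mathcal S+\frac1d\Big\|\sum_ib_i^J\Big\|_{L^q}\le\mathcal S+\frac{2es}{dT}+\frac qd.
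$$
Since $q/d\le\mathcal G$, this proves the bound on $\mathcal E_T$.

### D.2 The dense baseline

Put $\widehat\Sigma=\sum_iD_i$. Given the sub-samples, the baseline is a Gaussian sketch whose Gram matrix has mean $\widehat\Sigma$. Thus $\mathcal E_{\rm dense}\ge\mathcal S$. The triangle inequality and the Gaussian lower bound in Section 2 give
$$
2\,\mathcal E_{\rm dense}\ge c\,\mathbb E\sqrt{\|\widehat\Sigma\|\operatorname{tr}\widehat\Sigma/d}+c\,s/d.\tag{10}
$$

It remains to bound $\sqrt{s/d}$, for which we may take $q=1$. If $\mathcal S>1/8$, then $\sqrt{s/d}\le8\mathcal S+s/d$, and we are done.

Otherwise $\|\widehat\Sigma\|\ge1/2$ with probability at least $3/4$, and $\mathcal M\le1$ by (6). By Lemma A.1(ii), the sum $\sum\|z_{ik}\|^2\mathbf 1\{\|z_{ik}\|^2\le2\}$ has mean at least $s-2$. Its variance is at most $2s$. For $s\ge100$, Chebyshev's inequality gives $\operatorname{tr}\widehat\Sigma\ge s/2$ with probability at least $3/4$. For $s<100$, use $\operatorname{tr}\widehat\Sigma\ge\|\widehat\Sigma\|$. In both cases $\|\widehat\Sigma\|\operatorname{tr}\widehat\Sigma\ge s/400$ with probability at least $1/2$, and (10) completes the proof. $\square$

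### D.3 Proof of Proposition 4.2

For the upper bound, let $t=\max\{2\mathcal M,s/d\}$. By Lemma A.1(ii), sub-samples of squared norm above $t$ contribute at most $2\mathcal M$ to $\mathcal L$. Let $\ell_i'$ be the load without them. Since $\mathbb E\ell_i'\le t$, convexity gives $\mathbb E\exp(\theta\ell_i'/t)\le\exp(e^\theta)$ for $\theta>0$. Hence
$$
\mathbb E\max_i\ell_i'\le t\,\frac{\log d+e^\theta}\theta.
$$
Take $\theta=\log\log d$. By (6), $t\le C(\mathcal S+\mathcal G)$, and Theorem 4.1 gives the upper bound.

For the lower bound, take $m=d$. Let the rows of $A$ be all vectors in $2^{-d/2}\{\pm1\}^d$, together with $(d-1)2^d$ zero rows, and sample uniformly. Then $\Sigma=I_d$ and $\mathcal G=2$. With probability $1/d$ a sub-sample is uniform on $d^{-1/2}\{\pm1\}^d$, and otherwise it is zero.

The number $N$ of nonzero sub-samples has mean $d$. An $N\times d$ matrix of independent signs has expected squared norm at most $C(N+d)$, so $\mathcal S\le C$. The loads are $d$ independent $\mathrm{Binomial}(d,1/d)$ variables, whose expected maximum is at least $c\log d/\log\log d$. Theorem 4.1 completes the proof. $\square$

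## Appendix E. Proofs of the consequences

**Proof of Corollary 4.5.** Normalize $\|A\|=1$. Then $\|z_{ik}\|^2\le R:=s/(\beta md)$.

(a) Take $q=\log(es)$. By rescaling $\varepsilon$ and applying Markov's inequality, it suffices to show $\mathcal E\le C\varepsilon$ when $d\ge s/\varepsilon^2$ and $Rq\le\varepsilon^2$.

The centered summands in $\mathcal S$ have norm at most $R$ and total variance at most $R\Sigma$. The intrinsic-dimension Bernstein inequality (Tropp, 2015, Theorem 7.3.1) gives
$$
\mathbb P\big(\|\widehat\Sigma-\Sigma\|\ge t\big)\le8s\exp\Big(-\frac{t^2/2}{R+Rt/3}\Big)\qquad\text{for }t\ge\sqrt R+R/3.
$$
Integrating, $\mathcal S\le C(\sqrt{Rq}+Rq)\le C\varepsilon$.

To bound the load, divide the rows as evenly as possible into $d'=\lceil s/\varepsilon\rceil\le d$ groups. Each group has mean total load at most $2\varepsilon$. Lemma A.1(i) with $r=\log(ed')\ge q$ gives
$$
\mathcal L\le(d')^{1/r}(2e\varepsilon+rR)\le C\varepsilon.
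$$
Now apply Theorem 4.1.

(b) Abdalla and Zhivotovskiy (2022) prove the following. Let $X_1,\dots,X_N$ be i.i.d. and centered, with covariance $\Sigma$ and $L^8$–$L^2$ constant $\kappa$, and let $N\ge C_\kappa s$. Then the expected spectral error of their sample covariance is at most
$$
C_\kappa\Big(N^{-1}\mathbb E\max_i\|X_i\|^2+\|\Sigma\|\sqrt{s/N}\Big).
$$
With $N=md$ and $q=1$, this gives $\mathcal S\le C_\kappa(R+\sqrt{s/(md)})$. Now apply Theorem 4.3. $\square$

**Proof of Theorem 5.1.** Since $\|\Psi\|\le1$, we have $\mathcal G\le c_0+c_0^2$. Take $T=\|\Psi\|\|\Psi\|_F/\sqrt d$. For small $c_0$, Theorem 4.3 and Markov's inequality show that the error of $\Pi_T$ on $\Psi$ is at most $1/2$ with probability at least $1-e^{-q}$. Restoring the deleted rows can only increase the Gram matrix. On this event,
$$
\Psi^\top\Pi^\top\Pi\Psi\succeq\Psi^\top\Psi-\tfrac12I,\qquad\text{that is,}\qquad2B^\top\Pi^\top\Pi B\succeq B^\top B-\lambda I.
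$$

The remaining deterministic steps, here and in the next proof, are standard (see Musco and Musco, 2017). Every $x\in\ker(\Pi B)$ satisfies $\|Bx\|^2\le\lambda\|x\|^2$, which is the first claim. The matrices $B-BP$ and $BP-(BP)_k$ have orthogonal row spaces, and $\sigma_{k+1}(BP)\le\sigma_{k+1}(B)$. This gives the second claim. $\square$

**Proof of Corollary 5.2.** We have $K-\widetilde K=B(I-P)B^\top$, which lies between $0$ and $\lambda I$. By Weyl's inequality, the variance of the sketched estimator is at most that of the exact one. For the bias, write
$$
(\widetilde K+\lambda I)^{-1}f=\big[I+(\widetilde K+\lambda I)^{-1}(K-\widetilde K)\big](K+\lambda I)^{-1}f.
$$
The matrix in brackets has norm at most $2$. The squared bias $\lambda^2\|(\widetilde K+\lambda I)^{-1}f\|^2$ is therefore at most four times that of the exact estimator. $\square$
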